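# Sharp limits on transient amplification in stable recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear recurrent network, the eigenvalues of the symmetric part of the connectivity set the initial slopes of the singular values of the propagator. Here we ask how high these singular values can then rise if the network is stable. We first derive an explicit bound that depends only on time and on the positive slopes, and not on the number of neurons. We then show that, for every list of slopes, some stable network reaches this bound to leading order in the exponent, and does so for many orthogonal inputs at once. When only the sum of the slopes is prescribed, we solve the problem exactly. In the limit of large size, a uniform feedforward network with a single amplifying mode maximizes both the gain and the information gained in amplified channels, at all times and noise levels.

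## Significance statement

A simple test on the connectivity tells whether a network can amplify a stimulus before returning to rest. We show that the numbers computed in this test also determine the strongest amplification compatible with stability, and we construct circuits that approach it.

## Introduction

Stable networks can strongly amplify selected inputs, a property used in models of memory and movement (Goldman, 2009; Hennequin et al., 2014). Bondanelli and Ostojic (2018) described such codes through the singular values of the propagator, viewed as trajectories in time. These trajectories start at one, with slopes given by the symmetric part of the connectivity. They used the slopes to count amplified inputs, and noted that the height of the transient also depends on the antisymmetric part. This suggests a question: **given the initial slopes, how high can the trajectories of a stable network rise?**

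The largest slope $\mu_1$, or reactivity (Neubert and Caswell, 1997), bounds the gain by $e^{\mu_1t}$, and Cohen (1988) gave the analogous bound for products of singular values. These bounds do not use stability. Those that do usually involve the dimension, the resolvent or the departure from normality (Van Loan, 1977; Gil', 2003; Trefethen and Embree, 2005), or concern two dimensions (Broda et al., 2025). Recent work has determined how much quadratic Lyapunov bounds can lose (Li and Zhou, 2026), and has designed amplifying networks under other constraints (Christodoulou et al., 2022; Ferguson, 2026; Qian and Pehlevan, 2026). To our knowledge, the optimum for prescribed slopes has not been studied in arbitrary dimension.

We first give an upper bound and show that its exponent is asymptotically attained. We then determine the exact optimum for a given sum of slopes, and finally compare these limits with the performance of low-rank networks.

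## Results

We consider networks $\dot r=-r+Jr$, where $J$ is a real $N\times N$ matrix. The network is *stable* if all eigenvalues of $J$ have real part less than one. The propagator $P_t=e^{t(J-I)}$ has singular values $\sigma_1(P_t)\ge\sigma_2(P_t)\ge\cdots$.

Let $J_S=(J+J^T)/2$. We call *slopes* the positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $J_S-I$, and extend this list by zeros. Following Bondanelli and Ostojic, we write $N_S(\epsilon)$ for the number of slopes larger than $\epsilon$. The *total slope* is $E=\sum_k\mu_k$. All proofs are given in *Methods* and the appendices.

### A universal limit on amplification

The answer is expressed through the two functions

$$
\Omega(p)=\frac2\pi\int_0^\infty\arctan\frac{\pi N_S(\epsilon)}{p}\,d\epsilon,
\qquad
L(t)=\min_{p\ge0}\,\bigl[\,p+t\,\Omega(p)\,\bigr]. \tag{1}
$$

The function $\Omega$ is convex and decreasing, with $\Omega(0)=\mu_1$ by continuity.

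**Result 1.** *Suppose that all eigenvalues of $J$ have real part at most one. For every $p>0$ there is an invertible complex matrix $D$ with $\|D\|\|D^{-1}\|\le e^p$ and $\|DP_tD^{-1}\|\le e^{t\Omega(p)}$ for all $t\ge0$. Consequently,*

$$
\sigma_1(P_t)\le e^{L(t)}. \tag{2}
$$

By convexity, $L(t)=\mu_1t$ until the time

$$
t_c=\frac{\pi^2}{2}\left(\int_0^{\mu_1}\frac{d\epsilon}{N_S(\epsilon)}\right)^{-1}.
$$

After that time, Eq. (2) is strictly stronger than the reactivity bound. Since $\Omega(p)\le 2E/p$, we always have $L(t)\le\sqrt{8Et}$, and the two sides are asymptotically equal at long times.

### Networks that reach the limit

**Result 2.** *There is an absolute constant $L_0$ with the following property. Take any finite list of slopes and any time $t$ with $L=L(t)\ge L_0$. Then some real stable network has exactly these slopes and satisfies*

$$
\log\sigma_m(P_t)\ge\left(1-\frac{13}{\sqrt{\log L}}\right)L
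\qquad\text{for all } m\le L^{1/3}. \tag{3}
$$

The largest gain compatible with given slopes is therefore $e^{(1+o(1))L}$ as $L\to\infty$, uniformly over slopes and times. This gain is available to an unbounded number of orthogonal inputs, even if there is only one slope.

The construction starts from a feedforward line of neurons at positions $x\in[0,1]$. The weight from $y$ to $x>y$ is proportional to

$$
\int_0^\infty\frac{\sin\bigl(\pi N_S(\epsilon)(x-y)\bigr)}{\pi(x-y)}\,d\epsilon . \tag{4}
$$

This simpler network gives a smaller error under a slightly weaker constraint. Consider all stable networks whose $k$ largest slopes sum to at most $\mu_1+\dots+\mu_k$, for every $k$. Over this class, for $L\ge100$,

$$
L-20\sqrt L-1\;\le\;\sup\,\log\sigma_1(P_t)\;\le\;L. \tag{5}
$$

### The optimal network for a given total slope

We next fix only $E$, and examine information as well as gain. Suppose that the stimulus is Gaussian with covariance $\zeta I$, and that the state is read out with independent unit Gaussian noise. Channel $k$ then carries $\frac12\log(1+\zeta\sigma_k^2)$ nats. The information gained since $t=0$ in the amplified channels is

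$$
\mathcal I_\zeta(P_t)=\frac12\sum_{\sigma_k>1}\log\frac{1+\zeta\sigma_k(P_t)^2}{1+\zeta}.
$$

Let $Vf(x)=\int_0^xf(y)\,dy$ be the Volterra operator on $L^2(0,1)$.

**Result 3.** *Every stable network with total slope $E>0$ satisfies, for all $t,\zeta>0$,*

$$
\sigma_1(P_t)\le\|e^{2EtV}\|,
\qquad
\mathcal I_\zeta(P_t)\le\mathcal I_\zeta(e^{2EtV}). \tag{6}
$$

*Both bounds are reached as $N\to\infty$, for all $t$ and $\zeta$, by the networks*

$$
J_{ij}=\begin{cases}2w,&i>j,\\ 1-w,&i=j,\\ 0,&i<j,\end{cases}
\qquad w=\frac{E}{N-2}, \tag{7}
$$

*which have the single slope $E$. Moreover, $\|e^{2EtV}\|\sim e^{\kappa}/\sqrt{8\pi\kappa}$ as $\kappa=\sqrt{8Et}\to\infty$.*

Dividing a fixed total slope among several modes therefore cannot improve on a single mode, even when information is summed over all amplified channels.

### Amplification without slowing down

Bondanelli and Ostojic obtained fast amplification from $J=\Delta\sum_{q=1}^Pu^{(q)}v^{(q)T}$. For orthonormal structure vectors, all eigenvalues of $J$ vanish and $J_S$ has $P$ positive eigenvalues, each equal to $\Delta/2$. For large $\Delta$ the peak gain is close to $\Delta/e$, whatever the value of $P$.

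Now take any $J$ whose eigenvalues have nonpositive real parts, and whose symmetric part has these same positive eigenvalues, with $\Delta>2$. Result 1 applies to $J+I$, whose propagator is $e^tP_t$, with $\Omega(p)=(\Delta/\pi)\arctan(\pi P/p)$. Choosing $p_*$ so that $\Omega(p_*)=1$ gives

$$
\max_t\sigma_1(P_t)\le e^{p_*}=\exp\left(\pi P\cot\frac{\pi}{\Delta}\right). \tag{8}
$$

At $t_*=-1/\Omega'(p_*)$ we have $L(t_*)=p_*+t_*$ and $t_*/p_*=(2\pi/\Delta)/\sin(2\pi/\Delta)$. Result 2, with $I$ subtracted from the connectivity, thus shows that the exponent in Eq. (8) is asymptotically attained whenever $P\Delta\to\infty$ with $\Delta$ bounded away from $2$. Exponentially larger gains are therefore possible with the same positive spectrum of $J_S$ and no slower asymptotic decay.

## Discussion

The counting function $N_S(\epsilon)$ was introduced to estimate the number of amplified inputs. We found that it also determines, through Eq. (1), the largest gain allowed by stability.

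The closest bounds that we know come from operator theory. The estimate $\|P_t\|\le\sum_k(gt)^k/(k!)^{3/2}$ for stable networks (Gil', 2003) is independent of dimension, with an exponent of order $t^{2/3}$. Here $g$ is the departure from normality, which the slopes do not control. Growth of order $e^{C\sqrt t}$ is suggested by the classical resolvent theory of Volterra operators with a trace-class Hermitian component (Gohberg and Krein, 1970). Our contributions are the optimal dependence on the whole list of slopes and the exact inequalities (6). Wiersig (2026) found a rank-one optimum in a different problem, the response of passive exceptional points.

Several of our tools are borrowed. Rescaling a triangular form is a standard way to lower a logarithmic norm (Ström, 1975), and the rearrangement leading to Eq. (10) is that of Li and Yau (1983). The new step is a choice of scaling that connects the two. Exponentially weighted wave packets are familiar from pseudospectral theory (Trefethen and Embree, 2005). Result 3 uses characteristic functions and model spaces (Sz.-Nagy and Foias, 1970). Appendix A proves a determinant counterpart of a classical norm inequality (Pták and Young, 1980).

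Our lower bounds leave the number of neurons free, so the optimum at fixed $N$ may be smaller. We have not optimized the error in Eq. (3) or imposed Dale's law in Result 2. The information bound concerns noise in the readout, and does not cover noise injected into the dynamics.

## Methods

We write $A=J-I$ and $S=(A+A^*)/2$. The letter $C$ denotes absolute constants. For an operator, $\sigma_m$ is the supremum, over $m$-dimensional subspaces, of the smallest gain on the subspace.

### Upper bound for prescribed slopes

#### Rescaling the Schur basis

Choose an orthonormal basis of $\mathbb C^N$ in which $A$ is lower triangular. The assumption on the eigenvalues gives $S_{ii}\le0$. For positions $0\le x_1\le\dots\le x_N\le1$, put $D=\operatorname{diag}(e^{-px_i})$. Then $\|D\|\|D^{-1}\|\le e^p$, and the Hermitian part of $DAD^{-1}$ has entries

$$
S^x_{ij}=S_{ij}\,e^{-p|x_i-x_j|}.
$$

Since $\|DP_tD^{-1}\|\le e^{t\lambda_{\max}(S^x)}$, it suffices to find positions with $\lambda_{\max}(S^x)\le\Omega(p)$.

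#### Choice of the positions

The idea is to spread the positions where the leading eigenvector is concentrated. Define

$$
c(h)=\frac{2\sinh(ph/2)}{p\sqrt h},\qquad c(0)=0.
$$

This function is continuous and strictly increasing, and $c(h)^2\ge h$.

Let $\rho$ be positive semidefinite with trace one. There are unique numbers $\beta>0$ and $h_i\ge0$ such that $\sum_ih_i=1$ and $c(h_i)^2=\beta\rho_{ii}$. They depend continuously on $\rho$, and $\beta=\sum_ic(h_i)^2\ge1$. Divide $[0,1]$ into consecutive intervals of lengths $h_i$, and let $x_i(\rho)$ be their midpoints.

Associate with $\rho$ the set of positive semidefinite matrices $\rho'$ of trace one that maximize $\operatorname{Tr}(\rho'S^{x(\rho)})$. This set is nonempty and convex, and the correspondence has a closed graph. Kakutani's theorem gives a fixed point $\rho$. For $x=x(\rho)$ we then have

$$
\lambda_{\max}(S^x)=\operatorname{Tr}(\rho S^x).
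$$

Set $c_i=c(h_i)$ and write $\beta\rho_{ji}=c_ic_jR_{ij}$, where $R$ is positive semidefinite with unit diagonal.

#### Bound on the growth rate

Let $e_i\in L^2(0,1)$ be the normalized indicator of the $i$-th interval, with $e_i=0$ if $h_i=0$. Let $\mathcal K$ be the positive operator with kernel $e^{-p|x-y|}$. Integration gives

$$
\langle e_i,\mathcal Ke_j\rangle=c_ic_je^{-p|x_i-x_j|}\quad(i\ne j),
\qquad
\langle e_i,\mathcal Ke_i\rangle\le h_i\le c_i^2 .
$$

For a matrix $X$, put $\widetilde X=\sum_{ij}X_{ij}R_{ij}\,e_ie_j^*$. Because $S_{ii}\le0$,

$$
\beta\,\lambda_{\max}(S^x)=\sum_{ij}S_{ij}R_{ij}c_ic_je^{-p|x_i-x_j|}\le\operatorname{Tr}(\widetilde S\mathcal K). \tag{9}
$$

The map $X\mapsto\widetilde X$ preserves order by the Schur product theorem, and sends $I$ to a projection. Let $\Pi_\epsilon$ be the spectral projection of $S$ on $(\epsilon,\infty)$. Then $0\le\widetilde\Pi_\epsilon\le I$ and $\operatorname{Tr}\widetilde\Pi_\epsilon\le N_S(\epsilon)$.

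It follows that $q(\omega)=\langle e^{i\omega x},\widetilde\Pi_\epsilon e^{i\omega x}\rangle$ lies in $[0,1]$, and by Plancherel's theorem its integral is at most $2\pi N_S(\epsilon)$. Under these constraints, the integral below is largest when $q$ is the indicator of a centered interval. Thus

$$
\operatorname{Tr}(\widetilde\Pi_\epsilon\mathcal K)=\frac1\pi\int_{\mathbb R}\frac{p\,q(\omega)}{p^2+\omega^2}\,d\omega
\le\frac2\pi\arctan\frac{\pi N_S(\epsilon)}p . \tag{10}
$$

Finally, $S\le\int_0^\infty\Pi_\epsilon\,d\epsilon$. Eqs. (9) and (10) give $\beta\lambda_{\max}(S^x)\le\Omega(p)$. Since $\beta\ge1$, Result 1 follows.

### Construction of strongly amplifying networks

#### From kernels to finite networks

Let $\mathcal S(x,y)$ be a real, continuous, positive semidefinite kernel on $[0,b]^2$, and define

$$
\mathcal Af(x)=2\int_0^x\mathcal S(x,y)f(y)\,dy .
$$

The symmetric part of $\mathcal A$ is $\mathcal S$. Compress $\mathcal A$ to step functions on $N$ equal cells, and subtract $N^{-1/2}I$. The resulting matrix $A_N$ is real and triangular, with negative diagonal for large $N$, so it defines a stable network. The eigenvalues $\mu_k'$ of its symmetric part satisfy $\mu'_k\le\lambda_k(\mathcal S)$. As $\mathcal A$ is compact, the compressions converge in norm, and

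$$
\liminf_{N\to\infty}\sigma_m(e^{tA_N})\ge\sigma_m(e^{t\mathcal A}).
$$

If $\mu'_k\le\mu_k$ for all $k$, the slopes can be made exactly $\mu_k$. Let $v_k$ be the corresponding orthonormal eigenvectors. For each $\mu_k>0$, add a readout neuron

$$
\dot y_k=-y_k+2g_k\,v_k^Tr,\qquad g_k^2=(\mu_k-\mu_k')(\mu_k+1).
$$

In the symmetric part, $\mu_k'$ is replaced by the block $\begin{pmatrix}\mu_k'&g_k\\g_k&-1\end{pmatrix}$, whose eigenvalues are $\mu_k$ and $\mu_k'-\mu_k-1<0$. The new neurons do not feed back, so stability is preserved and no singular value decreases.

#### Propagation of wave packets

Let $\nu(\epsilon)\ge0$ be a step function with bounded support. Define

$$
F(u)=\int_0^\infty\frac{\sin(\pi\nu(\epsilon)u)}{\pi u}\,d\epsilon,
\qquad
\Omega_\nu(s)=2\int_0^\infty F(u)e^{-su}du=\frac2\pi\int_0^\infty\arctan\frac{\pi\nu(\epsilon)}s\,d\epsilon .
$$

Fix $p,t>0$ and an integer $m\ge1$. Put $d=-t\Omega_\nu'(p)$ and $\ell=10m/\sqrt p$. Suppose that $|\mathcal S(x,y)-F(x-y)|\le\mathcal E(|x-y|)$, and that

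$$
d+\ell\le b\le1,\qquad t\int_0^b\mathcal E(u)e^{-pu}du\le\frac1{16}. \tag{11}
$$

We claim that

$$
\log\sigma_m(e^{t\mathcal A})\ge t\Omega_\nu(p)+p(d-\ell)-\log2. \tag{12}
$$

We first need two estimates on the line $s=p+i\omega$. For $a\ge0$,

$$
\operatorname{Re}\arctan\frac as=\frac12\int_{-a}^a\frac{p\,dv}{p^2+(\omega-v)^2}
$$

is largest at $\omega=0$. Also $|s^2+a^2|\ge p|s|$ and $|s^2-p^2|\le2|\omega||s|$, so

$$
\left|\frac a{s^2+a^2}-\frac a{p^2+a^2}\right|\le\frac{2|\omega|}p\,\frac a{p^2+a^2}.
$$

Integrating, and using $d\le1$, we obtain

$$
\operatorname{Re}\Omega_\nu(p+i\omega)\le\Omega_\nu(p),
\qquad
\bigl|t\Omega_\nu(p+i\omega)-t\Omega_\nu(p)+id\omega\bigr|\le\frac{\omega^2}p. \tag{13}
$$

Let $G$ be convolution on $L^2(\mathbb R)$ with $2F(u)e^{-pu}\mathbf 1_{u>0}$. Its Fourier multiplier is $\Omega_\nu(p+i\omega)$. The exponential is $1$-Lipschitz on the left half-plane, so Eq. (13) gives

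$$
\bigl\|e^{-t\Omega_\nu(p)}e^{tG}f-f(\cdot-d)\bigr\|\le\|f''\|/p .
$$

Divide $[0,\ell]$ into $m$ cells of length $10/\sqrt p$, and place one arch of $\sin^2(\pi\sqrt p\,x/10)$ on each. For every $f$ in the span of these $m$ functions,

$$
\|f''\|=\frac{4\pi^2}{100\sqrt3}\,p\|f\|\le\frac p4\|f\|.
$$

Let $G_b$ be the compression of $G$ to $[0,b]$. Since $G$ is causal, $e^{\tau G_b}$ is the compression of $e^{\tau G}$, and has norm at most $e^{\tau\Omega_\nu(p)}$ for $\tau\ge0$. For $\mathcal A_p=e^{-px}\mathcal Ae^{px}$, Eq. (11) gives $t\|\mathcal A_p-G_b\|\le1/8$. The perturbation series then yields

$$
\|e^{t\mathcal A_p}-e^{tG_b}\|\le(e^{1/8}-1)e^{t\Omega_\nu(p)}\le\tfrac14e^{t\Omega_\nu(p)}.
$$

The restriction of $e^{t\mathcal A_p}f$ to $[d,d+\ell]$ therefore has norm at least $\frac12e^{t\Omega_\nu(p)}\|f\|$. The input $e^{px}f$ has norm at most $e^{p\ell}\|f\|$, and its image under $e^{t\mathcal A}$ has norm at least $\frac12e^{pd+t\Omega_\nu(p)}\|f\|$. This proves Eq. (12).

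#### Bounded partial sums of the slopes

We now prove Eq. (5). By Eq. (1), $\Omega(p)$ is a linear combination of the $\mu_k$ with positive decreasing coefficients. It can only decrease when the partial sums decrease, so Result 1 gives the upper bound.

For the lower bound, take $\nu=N_S$, $b=m=1$ and $\mathcal S(x,y)=F(x-y)$, which is Eq. (4). Each sinc kernel is the compression of a Fourier projection and has trace $N_S(\epsilon)$. The $k$ largest eigenvalues of $\mathcal S$ thus sum to at most $\int\min(k,N_S(\epsilon))\,d\epsilon=\mu_1+\dots+\mu_k$.

As $p$ increases, $d+\ell$ decreases continuously from infinity to zero. Choose $p$ with $d+\ell=1$, and put $L'=p+t\Omega(p)\ge\max(L,p)$. For $L\ge100$, Eq. (12) gives

$$
\log\sigma_1(e^{t\mathcal A})+\log2\ge L'-20\sqrt p\ge L'-20\sqrt{L'}\ge L-20\sqrt L .
$$

Passing to a finite network proves Eq. (5).

#### Exactly prescribed slopes

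To prove Result 2, we need a kernel with $\lambda_k(\mathcal S)\le\mu_k$ for each $k$. We treat the largest slopes separately from the others. Let $L$ be large, and put $\eta=(\log L)^{-1/2}$ and $K_0=\lceil L^{1/4}\rceil$.

*Splitting the slopes.* The minimizer in Eq. (1) is at most $L$, so $t\Omega(L)\le L$. Since $\min(1,y)\le\frac4\pi\arctan y$,

$$
t\int_0^\infty\min\left(1,\frac{\pi N_S(\epsilon)}L\right)d\epsilon\le2L,
\qquad\text{and hence}\qquad
t\sum_{k\le K_0}\mu_k\le L^2. \tag{14}
$$

As $\sum_{k\le K_0}1/k\ge\frac14\log L$, some $K\le K_0$ satisfies $tK\mu_K\le4\eta^2L^2$.

For $\epsilon\ge\mu_K$, set $\nu(\epsilon)=N_S(\epsilon)$. For $\epsilon<\mu_K$, let $\nu(\epsilon)$ be the largest odd integer not exceeding $N_S(\epsilon)-K+1$. Then $\nu\ge N_S-K$, so for $p\ge\eta L$,

$$
t\Omega_\nu(p)\ge t\Omega(p)-\frac{2tK\mu_K}p\ge t\Omega(p)-8\eta L. \tag{15}
$$

*The largest slopes.* Put $a_k=\max(\mu_k-\mu_K,0)$ and $a=\sum_ka_k$. If $a=0$, set $\mathcal S_1=0$. Otherwise, let $\psi_1=1$, $\psi_{2j}(v)=\sqrt2\cos2\pi jv$ and $\psi_{2j+1}(v)=\sqrt2\sin2\pi jv$, and consider the curve

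$$
\gamma(v)=\bigl(\sqrt{a_k/a}\;\psi_k(v)\bigr)_{k\le K},\qquad 0\le v\le1.
$$

Because the $a_k$ decrease, $|\gamma|^2\ge(a_1+a_3+\cdots)/a\ge1/2$. Also $|\gamma'|\le\sqrt2\pi K$.

Change variables to $x=\int_0^v|\gamma|^2$, which runs over $[0,1]$, and put $\xi(x)=\gamma/|\gamma|$. Then

$$
|\xi'|\le|\gamma'|/|\gamma|^3\le4\pi K,\qquad \int_0^1\xi\xi^Tdx=\operatorname{diag}(a_k/a).
$$

The kernel $\mathcal S_1(x,y)=a\,\xi(x)\cdot\xi(y)$ therefore has eigenvalues $a_k$. Since $\xi$ is a unit vector, $|\mathcal S_1(x,y)-a|\le8\pi^2K^2a\,(x-y)^2$.

*The remaining slopes.* Define

$$
\mathcal S_2(x,y)=\int_0^{\mu_K}\frac{\sin(\pi\nu(\epsilon)(x-y))}{\sin(\pi(x-y))}\,d\epsilon .
$$

The integrands are the kernels of nested Fourier projections of rank $\nu(\epsilon)$ on $L^2(0,1)$. Hence $\lambda_j(\mathcal S_2)$ is the measure of $\{\epsilon<\mu_K:\nu(\epsilon)\ge j\}$, which is at most $\mu_{K+j-1}$.

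Put $\mathcal S=\mathcal S_1+\mathcal S_2$. Weyl's inequalities give $\lambda_k(\mathcal S)\le a_k+\mu_K=\mu_k$ for $k\le K$. Since $\mathcal S_1$ has rank less than $K$, they also give $\lambda_{K+j-1}(\mathcal S)\le\mu_{K+j-1}$. These inequalities persist when we restrict $\mathcal S$ to $[0,b]$ with $b=1-\eta$.

*Comparison with $F$.* The part of $F(u)$ coming from $\epsilon\ge\mu_K$ differs from $a$ by at most $CK^2au^2$. For the other part and $0<u\le b$, we use

$$
\left|\frac1{\sin\pi u}-\frac1{\pi u}\right|\le\frac{Cu}\eta,
\qquad
|\sin(\pi\nu u)|\le(1+Lu)\min\left(1,\frac{\pi N_S}L\right).
$$

By Eq. (14), we may thus take $t\mathcal E(u)=CK_0^2L^2u^2+C\eta^{-1}Lu(1+Lu)$. For $p\ge\eta L$, the quantity $t\int_0^b\mathcal E(u)e^{-pu}du$ is at most $C\eta^{-4}L^{-1/2}$, which is below $1/16$ for large $L$. Likewise, $\ell\le\eta$ for all $m\le L^{1/3}$.

*Choice of $p$.* Take the smallest $p\ge\eta L$ for which $d\le1-2\eta$. Then Eq. (11) holds. Either $p=\eta L$ or $d=1-2\eta$, and in both cases $p(d-\ell)\ge(1-3\eta)p-\eta L$. Eqs. (12) and (15), together with $p+t\Omega(p)\ge L$, give

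$$
\log\sigma_m(e^{t\mathcal A})\ge(1-12\eta)L-\log2 .
$$

All the largeness conditions on $L$ were absolute. Passing to a finite network and adding readout neurons proves Result 2.

### Exact bounds for a given total slope

#### Reduction to a Toeplitz matrix

For a scalar or matrix power series $\Phi$, let $T_n(\Phi)$ be the lower triangular Toeplitz matrix formed from its first $n$ coefficients. The map $T_n$ is multiplicative. A series is analytic and bounded by one in the unit disc if and only if all its Toeplitz matrices are contractions (Schur's criterion).

Put $W=e^{tA/n}$. Let $Q$ be obtained from $(W^*W)^{1/2}$ by raising every eigenvalue below one to one. Put $Z=(Q^2-I)^{1/2}$ and $W_0=WQ^{-1}$, so that $\|W_0\|\le1$. Consider the system

$$
x_{j+1}=W_0(Qx_j+Zu_j),\qquad y_j=Zx_j+Qu_j .
$$

Summing the identity $\|Qx+Zu\|^2-\|Zx+Qu\|^2=\|x\|^2-\|u\|^2$ over $0\le j<n$ gives

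$$
\|x_n\|^2+\|u\|^2\le\|x_0\|^2+\|y\|^2. \tag{16}
$$

Here $y=Ox_0+Tu$, where $Ox=(ZW^jx)_{j<n}$, $T=T_n(\Phi)$ and

$$
\Phi(z)=Q+zZ(I-zW)^{-1}W_0Z .
$$

Taking $u=0$ in Eq. (16) shows that $P_t^*P_t\le I+O^*O$. The same equation shows that $(x_0,y)\mapsto T^{-1}(y-Ox_0)$ is a contraction, so $I+OO^*\le TT^*$. Therefore

$$
\sigma_k(P_t)\le\sigma_k(T_n(\Phi))\qquad(1\le k\le N). \tag{17}
$$

For fixed $W$, Eq. (16) holds for any number of steps. By Schur's criterion, $\Theta=\Phi^{-1}$ is analytic and contractive in the disc. Stability makes $\Phi$ analytic there as well. Hence

$$
\det\Phi=e^h,\qquad\operatorname{Re}h\ge0,\qquad h(0)=\delta:=\log\det Q .
$$

Since $\log\sigma_k(W)=\lambda_k(S)t/n+O(n^{-2})$, we have $n\delta\to Et$ as $n\to\infty$.

#### Bound on the gain

Let $\Gamma$ be the $n\times n$ matrix with ones strictly below the diagonal and zeros elsewhere. We have $\Phi=e^h\operatorname{adj}\Theta$, and the adjugate of a contraction is a contraction. Thus $\|T_n(\Phi)\|\le\|T_n(e^h)\|$.

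By Carathéodory's inequality, the nonconstant Taylor coefficients of $h$ have modulus at most $2\delta$. The matrix $T_n(e^h)$ is therefore dominated entrywise by $e^{\delta(I+2\Gamma)}$, and

$$
\sigma_1(P_t)\le\|e^{\delta(I+2\Gamma)}\|. \tag{18}
$$

#### Bound on the information

For a finite Blaschke product $\chi$, let $M_\chi$ be the compression of multiplication by $z$ to $H^2\ominus\chi H^2$, where $H^2$ is the Hardy space. Let $B$ be a contraction matrix whose eigenvalues, with multiplicity, are the zeros of $\chi$. Appendix A shows that, for $f$ analytic near these zeros,

$$
\det\bigl(I+f(B)^*f(B)\bigr)\le\det\bigl(I+f(M_\chi)^*f(M_\chi)\bigr). \tag{19}
$$

We apply this inequality twice.

First, by the matrix Schur interpolation theorem (Dubovoj et al., 1992), the first $n$ coefficients of $\Theta$ are also those of a rational function $\Psi$ that is analytic in the disc and unitary on the circle. Put $\chi=\det\Psi$, so that $T_n(\chi)=T_n(e^{-h})$ and $\chi(0)\ne0$. Let $B$ be the compression of multiplication by $z$ to $H^2(\mathbb C^N)\ominus\Psi H^2(\mathbb C^N)$. Its eigenvalues are the zeros of $\chi$, with multiplicity, by the Blaschke–Potapov factorization of $\Psi$.

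Let $\Pi$ project onto this space, and $\Pi_n$ onto polynomials of degree less than $n$. Then

$$
I-T_n(\Psi)T_n(\Psi)^*=\Pi_n\Pi\Pi_n,\qquad I-B^nB^{*n}=\Pi\Pi_n\Pi .
$$

These operators have the same nonzero eigenvalues. Thus $T_n(\Phi)$ and $B^{-n}$ have the same singular values, apart from those equal to one. The same holds for $T_n(e^h)$ and $M_\chi^{-n}$. All these singular values are at least one, so Eq. (19) with $f=\sqrt\zeta\,z^{-n}$ gives

$$
\mathcal I_\zeta(T_n(\Phi))\le\mathcal I_\zeta(T_n(e^h)).
$$

Second, $\delta>0$ for large $n$, and $H=T_n(h)$ satisfies $H+H^*\ge0$. The matrix $(H-\delta I)(H+\delta I)^{-1}$ is then a nilpotent contraction. Apply Eq. (19) to it, with $\chi=z^n$ and $f=\sqrt\zeta\exp\bigl(\delta\frac{1+z}{1-z}\bigr)$. Together with Eq. (17), this gives

$$
\mathcal I_\zeta(P_t)\le\mathcal I_\zeta(T_n(e^h))\le\mathcal I_\zeta\bigl(e^{\delta(I+2\Gamma)}\bigr). \tag{20}
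$$

#### The continuum limit

The matrix $V_n=(I+2\Gamma)/(2n)$ is the compression of $V$ to step functions on $n$ equal cells. Hence $\delta(I+2\Gamma)=2n\delta V_n\to2EtV$ in norm. For both $X=V$ and $X=V_n$ we have $X+X^*=\mathbf 1\mathbf 1^*$, where $\mathbf 1$ is the constant function. Therefore

$$
e^{\theta X}e^{\theta X^*}-I=\int_0^\theta(e^{sX}\mathbf 1)(e^{sX}\mathbf 1)^*\,ds . \tag{21}
$$

For $X=V_n$ and $\theta=2n\delta$, the right side converges in trace norm, so $\mathcal I_\zeta$ converges too. Eqs. (18) and (20) now yield Eq. (6).

The network (7) is stable, and $J_S-I$ has the eigenvalue $E$ once and $-2w$ otherwise. Moreover, $J-I=2wNV_N-2wI$ converges to $2EV$, so each singular value above one converges. This gives sharpness for the gain, and Fatou's lemma gives it for the information. Appendix B supplies the asymptotic formula and completes the proof of Result 3.

## Supplementary information

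### Appendix A

We prove Eq. (19) by induction on the dimension, the case of dimension zero being trivial. A disc automorphism $\phi$ maps contractions to contractions, and $\phi(M_\chi)$ is unitarily equivalent to $M_{\chi\circ\phi^{-1}}$. We may therefore assume that $\chi(0)=0$. By Hermite interpolation, we may also take $f$ to be a polynomial.

Choose a unit vector $e$ with $B^*e=0$. The range of $B$ lies in $e^\perp$, and the restriction $B'$ of $B$ to $e^\perp$ has the zeros of $\chi/z$ as eigenvalues. The formula for a ratio of Gram determinants gives

$$
\frac{\det(I+f(B)^*f(B))}{\det(I+f(B')^*f(B'))}
=\min_{v\in e+e^\perp}\bigl(\|v\|^2+\|f(B)v\|^2\bigr). \tag{22}
$$

The same formula holds for $M_\chi$, with the constant function $\mathbf 1$ in place of $e$. In that case the restriction is unitarily equivalent to $M_{\chi/z}$. It remains to compare the two minima.

For a polynomial $g=g(0)+zg_1$, orthogonality gives

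$$
\|g(B)e\|^2=|g(0)|^2+\|Bg_1(B)e\|^2\le|g(0)|^2+\|g_1(B)e\|^2 .
$$

Iterating, $\|g(B)e\|\le\|g\|_{H^2}$, and this extends to all $g\in H^2$. Since $\chi(B)=0$, we can replace $g$ by its projection onto $H^2\ominus\chi H^2$. Thus

$$
\|g(B)e\|\le\|g(M_\chi)\mathbf 1\|. \tag{23}
$$

The vector $\mathbf 1$ is cyclic for $M_\chi$, so the minimizer for $M_\chi$ has the form $q(M_\chi)\mathbf 1$ with $q(0)=1$. Then $q(B)e$ is admissible in Eq. (22). Applying Eq. (23) to $q$ and $fq$ shows that the minimum for $B$ is at most that for $M_\chi$. This completes the induction.

### Appendix B

Summing the exponential series gives $e^{sV}\mathbf 1(x)=I_0(2\sqrt{sx})$, where $I_0$ is the modified Bessel function. By Eq. (21), $\|e^{2EtV}\|^2=1+\|\mathcal H\|^2$, where $\mathcal H$ has kernel $\frac\kappa2I_0(\kappa\sqrt{xy})$ on $[0,1]^2$. Kernels of this form also describe Raman amplifiers (Raymer and Mostowski, 1981).

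Substitute $x=1-X/\kappa$ and $y=1-Y/\kappa$. The operator $2\mathcal H/I_0(\kappa)$ then has kernel $I_0(\kappa\sqrt{xy})/I_0(\kappa)$ on $[0,\kappa]^2$. Since $I_0(v)\sim e^v/\sqrt{2\pi v}$, this kernel tends to $e^{-(X+Y)/2}$. Since $\sqrt{xy}\le(x+y)/2$, it is bounded by $Ce^{-(X+Y)/4}$. The convergence thus holds in Hilbert–Schmidt norm, and the limit has norm one. Hence $\|\mathcal H\|\sim I_0(\kappa)/2\sim e^\kappa/\sqrt{8\pi\kappa}$.
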